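\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Summation inequalities with seven delays: a power-law lower bound on the size of lossless LMI descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Summation inequalities serve to replace the lifted Lyapunov inequality of a discrete-time delay system by a much smaller LMI. This paper establishes an unconditional limit to such reductions. Fix $k\geq 7$ and $n\geq 48$, and consider the cone of all valid quadratic summation inequalities in $x(t),x(t-\tau_1),\ldots,x(t-\tau_k)\in\R^n$. For all but a vanishing fraction of the delays in $\{1,\ldots,\tau\}^k$, and for explicit ones, every LMI that describes this cone has size at least a fixed small power of $\tau$, up to a constant factor. The only requirement on the LMI is that it be jointly affine in the coefficients of the inequality and the decision variables. If a loss $\varepsilon$ is tolerated, the least size lies between two fixed powers of $\min\{\tau,1/\varepsilon\}$. The lower bound carries over to quadratic stability under norm-bounded uncertainty, for LMIs that are jointly affine in the uncertainty weight and the decision variables. The proof also gives a quantitative form of Scheiderer's theorem: approximating the cone of nonnegative quartic polynomials in $21$ variables within $\varepsilon$ requires an LMI whose size grows as a power of $1/\varepsilon$.
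\end{abstract}

\section{Introduction}

A long delay makes a discrete-time system high-dimensional, even if the system has only a few coefficients. The Lyapunov-Krasovskii functional (LKF) method aims at linear matrix inequalities (LMIs) whose size reflects the number of coefficients and not the length of the delay; see \cite{frid} for an introduction.

We are concerned with the inequalities used in the analysis of systems
\begin{equation}\label{sys}
x(t+1)=A_0x(t)+\sum_{j=1}^{k}A_jx(t-\tau_j),
\end{equation}
where $x(t)\in\R^n$, the delays are known integers with $1\leq\tau_j\leq\tau$, and the matrices may be uncertain. Set
\[
\xi(t)=\col\{x(t),x(t-\tau_1),\ldots,x(t-\tau_k)\}.
\]
The valid quadratic summation inequalities in these variables form the cone
\begin{equation}\label{cone}
\mathcal K=\Big\{\Pi=\Pi^T:\ \sum_{t\in\Z}\xi^T(t)\Pi\xi(t)\geq0\ \mbox{ for all finitely supported }x\Big\}.
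\end{equation}
Its dimension does not depend on the delays. Lifting and the Kalman-Yakubovich-Popov lemma \cite{rantzer} describe $\mathcal K$ exactly, but by an LMI of size $n(\tau+1)$.

Much smaller LMIs, which describe parts of $\mathcal K$, come from the discrete Jensen and Wirtinger inequalities and their refinements \cite{nam,sgf}. Following the continuous-time hierarchy of \cite{sg}, Gyurkovics, Kiss, Nagy and Tak\'acs \cite{gknt} allowed arbitrarily many summations and orthogonal polynomials of arbitrary degree, with the aim of escaping the curse of dimensionality of lifting. In their single-delay examples the exact delay bounds were reached with very small LMIs, and they identified the dimension of the extended state as the decisive parameter. In continuous time the Legendre hierarchy has since been proved necessary, at an order that depends on the system \cite{bsg}. One may therefore hope that a suitable choice of kernels, partitions and free matrices recovers all of $\mathcal K$ at a size that is bounded, or polynomial in $\log\tau$. Logarithmic sizes do occur for related sets, such as regular polygons and trigonometric cyclic polytopes \cite{bn,fsp}.

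The known negative results do not exclude this. The NP-hardness theorems of \cite{toker} concern uncertain delays whose number grows, and the lower bounds of \cite{lrs} concern polytopes of growing dimension. In fixed dimension, counting arguments \cite{bdp} show that hard sets exist without identifying them, while the bounds based on algebraic degree \cite{fs,gpt} are at most logarithmic in that degree. Scheiderer \cite{sch} proved that cones of nonnegative polynomials have in general no exact LMI description, and Fawzi \cite{fawzi} did so for separable quantum states. These two theorems give no rate for approximate descriptions.

\emph{This paper has two purposes. The first is to prove that, in a fixed dimension, approximating certain nonnegative polynomials within $\varepsilon$ needs LMIs of size at least a power of $1/\varepsilon$. The second is to deduce that, for $k\geq7$, $n\geq48$ and most choices of the delays, every exact LMI description of $\mathcal K$ has size at least a power of $\tau$, and that the same holds for a robust stability problem.} No complexity hypothesis is used, and the LMI need not come from an LKF. It must be jointly affine in the data and the decision variables. For this reason the results do not cover tests of nominal stability alone, in which the matrices $A_j$ multiply the decision variables.

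Throughout, $|\cdot|$ is the Euclidean norm (the Frobenius norm for matrices), $\|\cdot\|$ is the spectral norm, and $\ii$ is the imaginary unit. The set of real positive semidefinite $r\times r$ matrices is $\mathbf S^r_+$, and $\B_d$ is the closed unit ball of $\R^d$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on fixed dimensions and degrees, never on the delays, the accuracy or the size $r$.

\section{Semidefinite factorizations of nonnegative polynomials}

\subsection{LMI descriptions and Choi's form}

\begin{defi}\label{D:1}
A subset $\mathcal C$ of a finite-dimensional real vector space has an \emph{LMI description of size $r$} if
\[
\mathcal C=\{\Pi:\ M(\Pi,y)\succeq0\ \mbox{ for some }y\},
\]
where $M$ is an affine map into the symmetric $r\times r$ matrices. The number of decision variables $y$ and the coefficients of $M$ are arbitrary. Several LMIs count as one block diagonal LMI, and any of the blocks may be required to be strictly positive definite.
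\end{defi}

The following lemma is a form of the factorization theorem of \cite{gpt}.

\begin{lem}\label{L:fact}
Let $\mathcal C\neq\emptyset$ have an LMI description of size $r$. Then there are matrices $W_\Pi,U_\ell\in\mathbf S_+^{r+1}$, indexed by the points $\Pi\in\mathcal C$ and by the linear functionals $\ell$ that are nonnegative on $\mathcal C$, such that $\ell(\Pi)=\tr(U_\ell W_\Pi)$.
\end{lem}

\textbf{Proof.}
Making all blocks nonstrict replaces the set of feasible pairs $(\Pi,y)$ by its closure $S$, on which $\ell$ is still nonnegative. The kernel of $M$ at a relative interior point of $S$ is contained in the kernel of $M$ at every point of the affine hull of $S$. Let $\widetilde M$ be the compression of $M$ to the orthogonal complement of this kernel. The LMI $\widetilde M\succeq0$ is strictly feasible on the affine hull. By semidefinite duality, $\ell(\Pi)=\tr(U\widetilde M(\Pi,y))+b$ holds there with some $U\succeq0$ and $b\geq0$. Take $U_\ell=\diag\{U,b\}$ and $W_\Pi=\diag\{\widetilde M(\Pi,y),1\}$ with one feasible $y$ for each $\Pi$, and pad with zeros. $\Box$

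\medskip
Our test polynomials are built from the biquadratic form of Choi \cite{choi},
\begin{equation}\label{choi}
F(y,v)=2\sum_{i=1}^3\big(|y_i|^2+|y_{i+1}|^2\big)|v_i|^2-\Big|\sum_{i=1}^3y_iv_i\Big|^2,\qquad y,v\in\C^3,
\end{equation}
where indices are taken modulo $3$. Set
\[
f(z)=F\big((z_1,z_2,1),(z_3,z_4,1)\big),\quad z\in\R^4,\qquad \mathcal Z=\{-2,-1,0,1,2\}^4 .
\]

\begin{lem}\label{L:choi}
The form $F$ is nonnegative on $\C^3\times\C^3$. There is a $\delta\in(0,1]$ such that
\[
\max_{z\in\mathcal Z}\big|f(z)-|G(z)|^2\big|\geq\delta
\]
for every real vector polynomial $G$ of degree at most two, with any number of components.
\end{lem}

\textbf{Proof.}
By continuity we may assume $a_i=|y_i|^2>0$. Then
\[
\sum_i\frac{a_i}{a_i+a_{i+1}}=3-\sum_i\frac{a_{i+1}}{a_i+a_{i+1}}\leq3-\sum_i\frac{a_{i+1}}{a_1+a_2+a_3}=2,
\]
and $F\geq0$ follows from the Cauchy-Schwarz inequality.

Suppose that $f=|G|^2$. Terms of highest degree cannot cancel in a sum of squares, so $G$ is affine in $(z_1,z_2)$ and in $(z_3,z_4)$. Hence $F(y,v)=|\sum g_{ij}y_iv_j|^2$ for real $y,v$, with real vectors $g_{ij}$. Comparing coefficients gives $|g_{ii}|^2=1$, $g_{i,i+1}=0$, and then $g_{ii}^Tg_{i+1,i+1}=-1$. Thus $|g_{11}+g_{22}+g_{33}|^2=-3$, which is impossible. The sums of squares of quadratic polynomials form a closed cone, and the maximum of the modulus over $\mathcal Z$ is a norm on the polynomials of degree at most four. Therefore $f$ has a positive distance from that cone in this norm. $\Box$

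\subsection{Lower bound for polynomial factors}

We first treat factors that depend polynomially on the point. Such a factor of size $r$ cannot reproduce a small copy of $f$ placed at a typical position.

\begin{lem}\label{L:poly}
Let $N\geq1$ be fixed. Let $P(h)$ be a real symmetric $r\times r$ matrix polynomial of degree at most $N$ that is positive definite on $[-1,1]^4$. Then there are $h^0\in[-\frac12,\frac12]^4$ and $\mu\in(0,1]$ such that, for all $W\in\mathbf S^r_+$,
\begin{equation}\label{polybound}
\max_{h\in[-1,1]^4}\Big|\tr(P(h)W)-\mu^4f\Big(\frac{h-h^0}{\mu}\Big)\Big|\geq c\,r^{-24}.
\end{equation}
\end{lem}

\textbf{Proof.}
Let $\Delta_j(h)$ be the leading principal minors of $P(h)$, with $\Delta_0=1$. They are positive on the cube. The $LDL^T$ decomposition reads
\begin{equation}\label{ldl}
P(h)=\sum_{j=1}^r\frac{m_j(h)m_j^T(h)}{D_j(h)},\qquad D_j=\Delta_{j-1}\Delta_j,
\end{equation}
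where the entries of the vector $m_j$ are zeros or minors of $P$ of order $j$. Both $m_j$ and $\Delta_j$ have degree at most $Nr$.

Fix $z\in\mathcal Z\setminus\{0\}$ and $\rho_0>0$. Call $h\in[-\frac12,\frac12]^4$ bad if one of the polynomials $\zeta\mapsto\Delta_j(h+\zeta z)$ has a complex root with $|\zeta|<\rho_0$. On a line of direction $z$ that meets the cube, the $\Delta_j$ have at most $Nr^2$ complex roots altogether. The bad points on this line therefore have length at most $2\rho_0|z|Nr^2$. By Fubini's theorem, the points that are bad for some $z$ have measure at most $Cr^2\rho_0$. Hence, for $\rho_0=c_0r^{-2}$ with a suitable constant $c_0\in(0,1]$, some point $h^0$ is bad for no $z$.

Put $\rho=\rho_0/(4Nr)$. For $z\in\mathcal Z$ and real $|\zeta|\leq\rho$, the point $h^0+\zeta z$ lies in $[-1,1]^4$. Splitting $D_j(h^0+\zeta z)$ into at most $2Nr$ linear factors, and using $\big|\log|1-b|\big|\leq2|b|$ for $|b|\leq\frac12$, we get
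\begin{equation}\label{logD}
\Big|\log\frac{D_j(h^0+\zeta z)}{D_j(h^0)}\Big|\leq\frac{4Nr|\zeta|}{\rho_0}=\frac{|\zeta|}{\rho}.
\end{equation}
Set $\mu=a\rho/r^3$, where the constant $a\in(0,\frac12]$ will be chosen below. The constants $C$ in the rest of the proof do not depend on $a$. Since $\mu$ is a constant multiple of $r^{-6}$, it suffices to show that the left hand side of (\ref{polybound}) exceeds $\delta\mu^4/2$.

Suppose that this fails for some $W$, and define the vector polynomial
\[
Q(h)=\col\big\{D_j(h^0)^{-1/2}\,W^{1/2}m_j(h)\big\}_{j=1}^r,
\]
which has degree at most $Nr$. By (\ref{ldl}) and (\ref{logD}), at $h=h^0+\zeta z$ with $|\zeta|\leq\rho$ we have
\begin{equation}\label{compare}
e^{-|\zeta|/\rho}\tr(P(h)W)\leq|Q(h)|^2\leq e^{|\zeta|/\rho}\tr(P(h)W).
\end{equation}
As $f$ has degree four, $\mu^4f(\zeta z/\mu)\leq C(\mu+|\zeta|)^4$. Consequently $|Q(h^0+\zeta z)|\leq C\rho^2$ for $|\zeta|\leq\rho$. Apply Bernstein's inequality for algebraic polynomials three times, on nested intervals, to the scalar product of $Q$ with an arbitrary unit vector. This gives
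\[
\Big|\frac{d^3}{d\zeta^3}Q(h^0+\zeta z)\Big|\leq\frac{Cr^3}{\rho},\qquad|\zeta|\leq\rho/2 .
\]
Let $Q_2$ be the second order Taylor polynomial of $Q$ at $h^0$, and set $G(z)=\mu^{-2}Q_2(h^0+\mu z)$. For $z\in\mathcal Z$ it follows that
\[
\big|G(z)-\mu^{-2}Q(h^0+\mu z)\big|\leq C\mu r^3/\rho=Ca .
\]
On the other hand, (\ref{compare}) with $\zeta=\mu$ yields
\[
\big|\mu^{-4}|Q(h^0+\mu z)|^2-f(z)\big|\leq\delta/2+Ca .
\]
Thus $\big||G(z)|^2-f(z)\big|\leq\delta/2+Ca$ on $\mathcal Z$. For small $a$ this contradicts Lemma \ref{L:choi}. $\Box$

\subsection{Lower bound for arbitrary factors}

The factors supplied by Lemma \ref{L:fact} have no regularity. We shall create it by using more variables than $f$ needs and averaging over the superfluous ones. Let $d_1,d_2\geq7$ be fixed integers such that
\begin{equation}\label{sigma}
\sigma=1-\frac{4}{d_1-2}-\frac{4}{d_2-2}>0 .
\end{equation}
Set $\alpha_i=(d_i-2)/2$ and $\B=\B_{d_1}\times\B_{d_2}$. For a function $H$ on $\R^2\times\R^2$ with values in a Euclidean space and with Fourier transform $\widehat H$, define
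\[
\|H\|_\alpha^2=\int|\widehat H(\omega)|^2(1+|\omega_1|)^{2\alpha_1}(1+|\omega_2|)^{2\alpha_2}\,d\omega .
\]
If this norm is finite, then $\widehat H$ is integrable, and we identify $H$ with its continuous representative. The constants in the next two lemmas do not depend on the dimension of the space of values.

Let $O=(O_1,O_2)$, where $O_i\in\R^{2\times d_i}$ has orthonormal rows. For a function $g$ on $\B$, extended by zero, let $g_O(s_1,s_2)$ be its integral over the affine subspace $\{u:\ O_1u_1=s_1,\ O_2u_2=s_2\}$. The first lemma is a product version of the classical smoothing property of the Radon transform (see e.g. \cite{natterer}).

\begin{lem}\label{L:radon}
For every $g\in L^2(\B)$ there is an $O$ with $\|g_O\|_\alpha\leq C\|g\|_{L^2}$.
\end{lem}

\textbf{Proof.}
We have $\widehat{g_O}(\omega)=\widehat g(O_1^T\omega_1,O_2^T\omega_2)$. Draw $O_1,O_2$ independently from the rotation invariant distributions. For $\psi\in L^2(\B_{d_i})$,
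\begin{equation}\label{oneblock}
\mathbf E\int_{\R^2}|\widehat\psi(O_i^T\omega_i)|^2(1+|\omega_i|)^{d_i-2}\,d\omega_i\leq C\|\psi\|_{L^2}^2 .
\end{equation}
Indeed, the part $|\omega_i|\leq1$ is bounded by means of $|\widehat\psi|\leq C\|\psi\|_{L^2}$. The vector $O_i^T\omega_i$ is uniformly distributed on the sphere of radius $|\omega_i|$. In polar coordinates, the part $|\omega_i|\geq1$ is therefore at most $C\int_{\R^{d_i}}|\widehat\psi|^2$, and Plancherel's theorem gives (\ref{oneblock}).

Apply (\ref{oneblock}) in the variable $u_1$ with $O_2,\omega_2$ fixed, and then in $u_2$ with $u_1$ fixed. The result is $\mathbf E\|g_O\|_\alpha^2\leq C\|g\|^2_{L^2}$. $\Box$

\medskip
For $h=(h_1,h_2)\in\R^2\times\R^2$ and scalars $w_1,w_2$, we write $wh=(w_1h_1,w_2h_2)$.

\begin{lem}\label{L:taylor}
Let $\|H\|_\alpha<\infty$ and $w_1,w_2\in(0,1]$. There are a point $s^0$ with $|s_1^0|,|s_2^0|\leq\frac14$ and a polynomial $T$ of degree at most $\alpha_1+\alpha_2$ such that
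\[
\max_{h\in[-1,1]^4}|H(s^0+wh)-T(h)|\leq C\,(w_1^{\alpha_1}+w_2^{\alpha_2})\,\|H\|_\alpha .
\]
\end{lem}

\textbf{Proof.}
Put $N_i=\lceil\alpha_i\rceil-1\geq2$. Let $T_s(h)$ be the Taylor polynomial of $h\mapsto H(s+wh)$ of order $N_1$ in $h_1$ and $N_2$ in $h_2$. Its coefficients are multiples of weak derivatives of $H$, and they are square integrable in $s$. The Fourier transform in $s$ of $R(s,h)=H(s+wh)-T_s(h)$ equals $\widehat H(\omega)$ times
\[
e_1e_2-E_1E_2=(e_1-E_1)e_2+E_1(e_2-E_2),
\]
where $e_i=\exp(\ii w_i\omega_i^Th_i)$ and $E_i$ is its Taylor polynomial of order $N_i$ in $h_i$. If $\partial$ is a derivative in $h_i$ of order $0$, $1$ or $2$, then on the cube
\begin{align*}
|\partial(e_i-E_i)|&\leq C\min\{|w_i\omega_i|^{N_i},|w_i\omega_i|^{N_i+1}\}\leq C|w_i\omega_i|^{\alpha_i},\\
|\partial e_i|+|\partial E_i|&\leq C(1+|\omega_i|)^{\alpha_i}.
\end{align*}
The one-dimensional Sobolev inequality, used in each of the four coordinates, gives
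\[
\max_{h\in[-1,1]^4}|R(s,h)|^2\leq C\sum_{\beta\in\{0,1\}^4}\int_{[-1,1]^4}|\partial_h^\beta R(s,h)|^2\,dh .
\]
Integrating in $s$ and applying Plancherel's theorem, we obtain
\[
\int\max_{h\in[-1,1]^4}|R(s,h)|^2\,ds\leq C\,(w_1^{\alpha_1}+w_2^{\alpha_2})^2\|H\|_\alpha^2 .
\]
Choose $s^0$ where the integrand does not exceed its mean over $\{|s_1|,|s_2|\leq\frac14\}$. $\Box$

\medskip
Let $\mathcal L$ be the set of pairs $L=(L_1,L_2)$ with $L_i\in\R^{3\times(d_i+1)}$ and $\|L_i\|\leq2$. For $u=(u_1,u_2)$, put $\bar u_i=\col\{1,u_i\}$ and
\begin{equation}\label{pL}
p_L(u)=F(L_1\bar u_1,L_2\bar u_2).
\end{equation}

\begin{thm}\label{Th:1}
Let $d_1,d_2\geq7$ satisfy (\ref{sigma}), and let $\eta>0$. Suppose that matrices $U(u),W_L\in\mathbf S^r_+$ satisfy
\begin{equation}\label{approxfact}
\big|\tr(U(u)W_L)-p_L(u)\big|\leq\eta\qquad\mbox{for all }u\in\B,\ L\in\mathcal L .
\end{equation}
Then $r\geq c\,\eta^{-\sigma/25}$.
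\end{thm}

\textbf{Proof.}
Since $r\geq1$, we may assume that $\eta$ is smaller than a constant of our choice.

\emph{Part I. Normalization.}
The functions $p_L$ are uniformly bounded and equicontinuous on $\B$. After replacing $\eta$ by $2\eta$ in (\ref{approxfact}), we may therefore assume that $U$ is constant on the cells of a finite Borel partition of $\B$. Its values are not all zero, as $\eta$ is small. Compressing all matrices to the sum of the ranges of these values does not increase $r$. So we may also assume that the convex hull of the values contains a positive definite matrix.

Let $U_*$ maximize the determinant on this convex hull. Replacing $U$ by $U_*^{-1/2}UU_*^{-1/2}$ and $W_L$ by $U_*^{1/2}W_LU_*^{1/2}$, we achieve $U_*=I$. The derivative of $\log\det$ at $I$ in the direction $U(u)-I$ is nonpositive, and $\tr W_L=\tr(U_*W_L)$ is a convex combination of numbers $\tr(U(u)W_L)$. Hence
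\begin{equation}\label{normal}
|U(u)|\leq\tr U(u)\leq r,\qquad\tr W_L\leq C .
\end{equation}

\emph{Part II. Averaging.}
By Lemma \ref{L:radon}, there is an $O$ with $\|U_O\|_\alpha\leq Cr$. The volume of the section of $\B$ over $s$ is
\[
\varrho(s)=\mbox{const}\cdot(1-|s_1|^2)^{\alpha_1}(1-|s_2|^2)^{\alpha_2}.
\]
Fix a smooth function $\chi$ that has compact support in $\{|s_1|,|s_2|<1\}$ and equals one on $\Omega=\{|s_1|,|s_2|\leq\frac12\}$. Set $H=(\chi/\varrho)U_O$. Multiplication by the fixed smooth, compactly supported function $\chi/\varrho$ is bounded in the norm $\|\cdot\|_\alpha$, so $\|H\|_\alpha\leq Cr$.

For almost every $s\in\Omega$, the matrix $H(s)$ is the mean of $U$ over a section. By continuity, on the whole of $\Omega$ we have $H(s)\succeq0$, and
\begin{equation}\label{Hfact}
\big|\tr(H(s)W_L)-\widetilde p(s)\big|\leq2\eta\qquad\mbox{whenever }p_L(u)=\widetilde p(O_1u_1,O_2u_2).
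\end{equation}

\emph{Part III. Passage to a polynomial factor.}
Apply Lemma \ref{L:taylor} with $w_i=\eta^{1/\alpha_i}/8$. For $h\in[-1,1]^4$, the point $s^0+wh$ lies in $\Omega$, and $|H(s^0+wh)-T(h)|\leq C_0r\eta$ with a constant $C_0$. The polynomial $P=T+2C_0r\eta I$ is therefore positive definite on the cube, and
\begin{equation}\label{PH}
\|P(h)-H(s^0+wh)\|\leq3C_0r\eta .
\end{equation}
Let $h^0$ and $\mu$ be given by Lemma \ref{L:poly} for this $P$, and define $L\in\mathcal L$ by
\[
L_i\bar u_i=\col\{O_iu_i-s_i^0-w_ih_i^0,\ w_i\mu\},\qquad i=1,2 .
\]
Then $p_L$ has the form required in (\ref{Hfact}). Since $F$ is biquadratic,
\[
\widetilde p(s^0+wh)=w_1^2w_2^2\,\mu^4f\Big(\frac{h-h^0}{\mu}\Big),\qquad w_1^2w_2^2=8^{-4}\eta^{1-\sigma}.
\]
By (\ref{normal})--(\ref{PH}), the left hand side of (\ref{polybound}) with $W=W_L/(w_1^2w_2^2)$ is at most $Cr\eta^\sigma$. Thus $Cr\eta^\sigma\geq cr^{-24}$, which is the assertion. $\Box$

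\begin{cor}\label{cor:1}
Let $\mathcal N$ be the cone of nonnegative polynomials of degree at most four in $21$ real variables, equipped with a fixed norm. Suppose that $\mathcal C\subset\mathcal N$ has an LMI description of size $r$, and that every $p\in\mathcal N$ of norm at most one is within distance $\varepsilon>0$ of $\mathcal C$. Then $r\geq c\,\varepsilon^{-1/450}$.
\end{cor}

\textbf{Proof.}
Take $d_1=10$ and $d_2=11$, so that $\sigma=1/18$. After a common rescaling, each $p_L$ is within $2\varepsilon$ of an element of $\mathcal C$. Lemma \ref{L:fact}, applied to these elements and to the evaluations at points of $\B$, gives (\ref{approxfact}) with size $r+1$ and $\eta=C\varepsilon$. $\Box$

\medskip
\textbf{Remark 1.} Placing a small copy of a polynomial that is not a sum of squares at a generic point is the idea of \cite{sch}, and it was applied to biquadratic forms in \cite{fawzi}. There the factors are smooth at generic points because they are semialgebraic, and the scale of this smoothness is not controlled. Lemmas \ref{L:poly}--\ref{L:taylor} provide a scale that is a negative power of $r$. Part I is a variant of the rescaling in \cite{bdp}. The use of averaging was suggested by the discrepancy bound for points and half-planes in \cite{hhl}.

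\section{Size of the LMI descriptions of summation inequalities}

We return to the cone (\ref{cone}). Put
\[
\Lambda(\theta)=\col\{I_n,e^{-\ii\theta\tau_1}I_n,\ldots,e^{-\ii\theta\tau_k}I_n\}.
\]
By Parseval's identity, $\Pi\in\mathcal K$ if and only if $\Lambda^*(\theta)\Pi\Lambda(\theta)\succeq0$ for all real $\theta$.

The LKF method produces subsets of $\mathcal K$ as follows. One chooses a quadratic functional $V_y(t)$ of finitely many samples of $x$, linear in decision variables $y$, and an augmented vector $\Phi(t)$ with $\xi(t)=J\Phi(t)$. Under an LMI constraint $M_0(y)\succeq0$, one proves for all sequences an estimate
\[
V_y(t+1)-V_y(t)\leq\Phi^T(t)\Psi(y)\Phi(t),
\]
where $\Psi$ is linear. Summation over $t$ shows that
\begin{equation}\label{scheme}
\mathcal C=\{\Pi:\ M_0(y)\succeq0\mbox{ and }\Psi(y)\preceq J^T\Pi J\mbox{ for some }y\}
\end{equation}
is contained in $\mathcal K$. This is an LMI description whose size is the dimension of $\Phi$ plus the size of $M_0$. The estimates of \cite{gknt}, taken before the system equation is substituted, are of this type for any number of summations and any degrees. So are those obtained with other kernels, delay partitions or free matrices.

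\begin{defi}
Let $0<\varepsilon\leq1$. A set $\mathcal C\subset\mathcal K$ is \emph{$\varepsilon$-lossless} if $\Pi+\varepsilon I\in\mathcal C$ for all $\Pi\in\mathcal K$ with $\|\Pi\|\leq1$. It is \emph{lossless} if this holds for every $\varepsilon\in(0,1]$. The least size of an LMI description of an $\varepsilon$-lossless set is denoted by $r(\varepsilon)$.
\end{defi}

Both $\mathcal K$ and its interior are lossless. The lower bound depends on the shortest integer relation among the delays. For integers $a_1,\ldots,a_d$ with $d\geq2$, set
\[
\lambda(a_1,\ldots,a_d)=\min\Big\{\max_j|m_j|:\ m\in\Z^d\setminus\{0\},\ \sum_jm_ja_j=0\Big\}.
\]
We need a standard quantitative form of Kronecker's theorem.

\begin{lem}\label{L:dense}
Let $\lambda=\lambda(a_1,\ldots,a_d)$. For every $\varphi\in\R^d$ there is a real $\theta$ such that $|e^{\ii\theta a_j}-e^{\ii\varphi_j}|\leq\pi\sqrt d/\lambda$ for all $j$.
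\end{lem}

\textbf{Proof.}
The case $\lambda=1$ is trivial. For $\lambda\geq2$, consider
\[
g(\psi)=\prod_{j=1}^d\Big|\sum_{m=1}^{\lambda-1}\sin\frac{\pi m}{\lambda}\,e^{\ii m\psi_j}\Big|^2,\qquad
q(\psi)=\sum_{j=1}^d\Big(\cos\psi_j-\cos\frac\pi\lambda\Big).
\]
The identity $\sin\frac{\pi(m-1)}\lambda+\sin\frac{\pi(m+1)}\lambda=2\cos\frac\pi\lambda\sin\frac{\pi m}\lambda$ shows that $gq$ has mean zero on the torus, while $g\geq0$ has positive mean. Both have degree less than $\lambda$ in each variable. Hence they have the same means along the curve $\psi_j=\theta a_j-\varphi_j$, $0\leq\theta\leq2\pi$. Consequently $q\geq0$ at some point of this curve. There, $\sum_j|e^{\ii\psi_j}-1|^2\leq2d(1-\cos\frac\pi\lambda)\leq d\pi^2/\lambda^2$. $\Box$

\begin{thm}\label{Th:2}
Let $k\geq7$ and $n\geq48$ be fixed, let $\tau_1,\ldots,\tau_k\in\{1,\ldots,\tau\}$, and put $\lambda=\lambda(\tau_1,\ldots,\tau_7)$ and $\gamma=1/7875$. Then, for $0<\varepsilon\leq1$,
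\begin{equation}\label{main}
c\,\min\{\lambda,\varepsilon^{-1}\}^{\gamma}\ \leq\ r(\varepsilon)\ \leq\ \min\{n(\tau+1),\ C\varepsilon^{-k}\}.
\end{equation}
In particular, every LMI description of a lossless set has size at least $c\lambda^\gamma$.
\end{thm}

\textbf{Proof.}
\emph{Part I. Lower bound.}
Let an $\varepsilon$-lossless set $\mathcal C$ have an LMI description of size $r$. We use Theorem \ref{Th:1} with $d_1=7$ and $d_2=23$, so that $\sigma=1/105$. Set
\[
\kappa=\max\{\varepsilon,\lambda^{-1}\}^{1/3}.
\]
Identify the first $48$ coordinates of $x(t)$ with a vector $X(t)\in\C^{24}$, and define
\begin{align*}
Y(t)&=\col\Big\{X(t),\ \frac{\ii}{\kappa}\big(X(t-\tau_1)-X(t)\big),\ldots,\frac{\ii}{\kappa}\big(X(t-\tau_7)-X(t)\big)\Big\},\\
y(\theta)&=\col\Big\{1,\ \frac{\ii}{\kappa}\big(e^{-\ii\theta\tau_1}-1\big),\ldots,\frac{\ii}{\kappa}\big(e^{-\ii\theta\tau_7}-1\big)\Big\}.
\end{align*}
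By (\ref{choi}), for each $L\in\mathcal L$ there is a real symmetric matrix $H_L$ with $\|H_L\|\leq C$ and
\begin{equation}\label{HL}
F(L_1y,L_2v)=(y\otimes v)^*H_L(y\otimes v)\qquad\mbox{for all complex }y,v .
\end{equation}
Define the real symmetric matrix $\Pi_L$ by $\xi^T(t)\Pi_L\xi(t)=Y^*(t)H_LY(t)$. Then $\|\Pi_L\|\leq C_1\kappa^{-2}$ with a constant $C_1$. For finitely supported $x$, the Fourier transform of $Y$ is $y(\theta)\otimes\widehat X(\theta)$, and therefore
\[
\sum_t\xi^T(t)\Pi_L\xi(t)=\frac1{2\pi}\int_0^{2\pi}F\big(L_1y(\theta),L_2\widehat X(\theta)\big)\,d\theta\geq0 .
\]
Thus $\Pi_L\in\mathcal K$, and $\Pi_L'=C_1^{-1}\kappa^2\Pi_L+\varepsilon I$ belongs to $\mathcal C$.

Let $u=(u_1,u_2)\in\B$. Lemma \ref{L:dense} with $\varphi=\kappa u_1$ gives a $\theta=\theta(u)$ such that
\begin{equation}\label{yclose}
|y(\theta)-\bar u_1|\leq C\Big(\kappa+\frac1{\lambda\kappa}\Big)\leq C\kappa .
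\end{equation}
Consider the sequence with $X(t)=e^{\ii\theta t}\bar u_2$ and all other coordinates zero. Let $\ell_u(\Pi)$ be the time average of $\xi^T(t)\Pi\xi(t)$ along it. This is a linear functional of $\Pi$. It is nonnegative on $\mathcal K$, because truncating the sequence to a long interval produces only bounded boundary terms. Along this sequence $Y(t)=e^{\ii\theta t}y(\theta)\otimes\bar u_2$, whence
\[
C_1\kappa^{-2}\ell_u(\Pi'_L)=F\big(L_1y(\theta),L_2\bar u_2\big)+C_1\varepsilon\kappa^{-2}(k+1)|\bar u_2|^2 .
\]
By (\ref{yclose}) and $\varepsilon\leq\kappa^3$, the right hand side differs from $p_L(u)$ by at most $C\kappa$. Lemma \ref{L:fact} now gives (\ref{approxfact}) with size $r+1$ and $\eta=C\kappa$. By Theorem \ref{Th:1}, $r+1\geq c\kappa^{-\sigma/25}$. Since $\sigma/75=\gamma$, the lower bound follows.

\emph{Part II. Upper bounds.}
The shift register with state $\col\{x(t-1),\ldots,x(t-\tau)\}$ and input $x(t)$ is controllable, and all its eigenvalues are zero. By the Kalman-Yakubovich-Popov lemma \cite{rantzer}, $\Pi\in\mathcal K$ if and only if some quadratic form $V$ of this state satisfies $V(t+1)-V(t)\leq\xi^T(t)\Pi\xi(t)$ identically. This is an LMI of size $n(\tau+1)$.

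For the second bound, take a maximal $c\varepsilon$-separated subset of the curve $(e^{\ii\theta\tau_1},\ldots,e^{\ii\theta\tau_k})$ in the $k$-dimensional torus. It has at most $C\varepsilon^{-k}$ points. Let $\mathcal C$ be defined by $-2I\preceq\Pi\preceq2I$, together with $\Lambda^*(\theta)\Pi\Lambda(\theta)\succeq\varepsilon I$ at these points. If $c$ is small enough, Lipschitz continuity on the torus gives $\mathcal C\subset\mathcal K$. The set is $\varepsilon$-lossless because $\Lambda^*\Lambda=(k+1)I$. Each Hermitian condition is a real LMI of size $2n$. $\Box$

\begin{cor}\label{cor:2}
Let $k\geq7$ and $n\geq48$ be fixed. For all delays in $\{1,\ldots,\tau\}^k$, except a fraction of at most $3^7\tau^{-1/8}$, and for all $\varepsilon\in(0,1]$,
\[
c\,\min\{\tau,\varepsilon^{-1}\}^{\gamma/8}\leq r(\varepsilon)\leq C\min\{\tau,\varepsilon^{-1}\}^{k}.
\]
\end{cor}

\textbf{Proof.}
There are at most $3^7\tau^{7/8}$ nonzero vectors $m\in\Z^7$ with $\max_j|m_j|\leq\tau^{1/8}$. Each relation $\sum_jm_j\tau_j=0$ holds for a fraction of at most $1/\tau$ of the delays. For the remaining delays $\lambda>\tau^{1/8}$, and (\ref{main}) applies. $\Box$

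\medskip
\textbf{Remark 2.} Part I of the proof does not use the positivity of the delays. If $\xi(t)$ also contains $x(t+1)$, as it does for inequalities involving forward differences, we may take $\tau_1=-1$. Six proper delays then suffice for the lower bound in (\ref{main}).

\section{Robust stability analysis of discrete delayed systems}

Consider (\ref{sys}) with zero nominal part and norm-bounded uncertainty:
\begin{equation}\label{unc}
x(t+1)=\Theta(t)E\xi(t),\qquad\|\Theta(t)\|\leq1 .
\end{equation}
Here the weight $E$ is a real square matrix of order $(k+1)n$. Put $\|E\|_\infty=\max_\theta\|E\Lambda(\theta)\|$. For a single full uncertainty block, quadratic stability is equivalent to the small gain condition \cite{pd}. Applied to the lifted system, this says that (\ref{unc}) has a quadratic LKF common to all admissible $\Theta$ if and only if $\|E\|_\infty<1$.

In an LKF test for (\ref{unc}), the matrix $E$ enters through the term $|E\xi(t)|^2$. Once the multiplier of the S-procedure is normalized to one, a Schur complement makes the test jointly affine in $E$ and the decision variables. The weights accepted by the test thus form a set with an LMI description in the sense of Definition \ref{D:1}.

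\begin{thm}\label{Th:3}
Let $k,n,\lambda,\gamma$ be as in Theorem \ref{Th:2}, and let $0<\varepsilon\leq\frac18$. Suppose that a set $\mathcal E$ has an LMI description of size $r$ and satisfies
\[
\{E:\ \|E\|_\infty\leq1-\varepsilon\}\subset\mathcal E\subset\{E:\ \|E\|_\infty\leq1\}.
\]
Then $r\geq c\min\{\lambda,\varepsilon^{-1/2}\}^\gamma$. In particular, every LMI description of the set of weights for which (\ref{unc}) is quadratically stable has size at least $c\lambda^\gamma$.
\end{thm}

\textbf{Proof.}
Put $\varepsilon'=\sqrt{8\varepsilon}$, $a=\varepsilon'/4$ and $E(\Pi)=(I-a\Pi)/\sqrt{k+1}$. The set $\mathcal C=\{\Pi=\Pi^T:\ E(\Pi)\in\mathcal E\}$ has an LMI description of size $r$, and
\begin{equation}\label{br}
\Lambda^*E^T(\Pi)E(\Pi)\Lambda=I-\frac{a}{k+1}\Lambda^*(2\Pi-a\Pi^2)\Lambda .
\end{equation}
If $\Pi\in\mathcal C$, then (\ref{br}) gives $2\Lambda^*\Pi\Lambda\succeq a\Lambda^*\Pi^2\Lambda\succeq0$ for all $\theta$. Hence $\mathcal C\subset\mathcal K$.

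Now let $\Pi=\Pi_0+\varepsilon'I$, where $\Pi_0\in\mathcal K$ and $\|\Pi_0\|\leq1$. Then $\Pi^2\preceq4I$, so $2\Pi-a\Pi^2\succeq2\Pi_0+\varepsilon'I$. By (\ref{br}),
\[
\|E(\Pi)\|_\infty^2\leq1-a\varepsilon'=1-2\varepsilon\leq(1-\varepsilon)^2 .
\]
Thus $\mathcal C$ is $\varepsilon'$-lossless, and Theorem \ref{Th:2} applies. The last assertion follows by letting $\varepsilon\to0$. $\Box$

\section{Examples}

\subsection{Explicit delays}

\textbf{Example 1.}
Let $n=48$ and $\tau_j=q^{j-1}$ for $j=1,\ldots,7$, where $q\geq2$ is an integer. A relation with all $|m_j|<q$ is trivial, as successive reduction modulo $q$ shows. Hence $\lambda=q=\tau^{1/6}$, where $\tau=\tau_7$. The matrices $\Pi$ and $E$ have order $384$ for every $q$. Nevertheless, every LMI description of $\mathcal K$, or of the quadratically stable weights in (\ref{unc}), has size at least $c\tau^{\gamma/6}$.

\medskip
\textbf{Example 2.}
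With more delays, the same effect occurs for scalar sequences. Let $n=1$, $a_j=q^{j-1}$ for $j=1,\ldots,11$, and $b_l=q^{10+l}$ for $l=1,\ldots,12$. Take the $155$ delays $a_j$, $b_l$ and $a_j+b_l$, all of which are at most $2q^{22}$. We claim that every LMI description of a lossless set has size at least $cq^{1/900}$.

We follow Part I of the proof of Theorem \ref{Th:2} with $d_1=10$, $d_2=11$, $\kappa=q^{-1/2}$ and $\varepsilon=\kappa^5$. Let $Y(t)$ have the components
\[
Y_{jl}(t)=-\kappa^{-2}\big(x(t-a_j-b_l)-x(t-a_j)-x(t-b_l)+x(t)\big),
\]
and define $\Pi_L$ by $\xi^T\Pi_L\xi=Y^TH_LY$, with $H_L$ as in (\ref{HL}). Then $\|\Pi_L\|\leq C\kappa^{-4}$ and
\[
\Lambda^*(\theta)\Pi_L\Lambda(\theta)=F(L_1y,L_2v)\geq0,
\]
where $y_j=\ii(e^{-\ii\theta a_j}-1)/\kappa$ and $v_l=\ii(e^{-\ii\theta b_l}-1)/\kappa$. Given $u\in\B$, apply Lemma \ref{L:dense} to the $23$ numbers $a_j,b_l$ with $\varphi=\kappa(\bar u_1,\bar u_2)$. It yields a $\theta$ with $|y-\bar u_1|+|v-\bar u_2|\leq C\kappa$. Lemma \ref{L:fact} with the functionals $\Pi\mapsto\Lambda^*(\theta)\Pi\Lambda(\theta)$ then gives (\ref{approxfact}) with $\eta\leq C(\kappa+\varepsilon\kappa^{-4})\leq C\kappa$. As $\sigma=1/18$, the claim follows from Theorem \ref{Th:1}.

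\subsection{Discussion}

In the setting of Corollary \ref{cor:2}, no scheme of the form (\ref{scheme}) is lossless at a size polynomial in $\log\tau$, whatever kernels and however many summation terms it uses. Nor can it reach the accuracy $\varepsilon$, uniformly in the delays, at a size polynomial in $\log(1/\varepsilon)$. A fixed accuracy, on the other hand, is always available at a size independent of the delays.

The exponents have not been optimized and are very small. The results concern orders of growth, and they give no useful numerical bound for delays of practical length. The quantity bounded is the size of the LMI, not the number of its decision variables.

The number of delays is dictated by Lemma \ref{L:radon}. Averaging from dimension $d$ to dimension two gains $(d-2)/2$ derivatives, and this gain has to exceed the degree two of $F$ in each argument. The method therefore says nothing about fewer delays, in particular about the single-delay systems of \cite{gknt}. Joint affinity is used in Lemma \ref{L:fact}, and no lower bound is claimed for tests whose LMI is constructed from the system matrices in another way.

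\section{Conclusion}

For a fixed number $k\geq7$ of delays and a fixed state dimension $n\geq48$, the least size of an $\varepsilon$-lossless LMI description of the summation inequalities was shown to lie between two powers of $\min\{\tau,1/\varepsilon\}$ for most delays. A corresponding lower bound was obtained for LMI descriptions of quadratic stability under norm-bounded uncertainty. In this setting, a power-law dependence on the delay is a property of the problem and not only of the lifting technique. The main tool is a lower bound for approximate semidefinite factorizations in fixed dimension, which also applies to the cone of nonnegative quartic polynomials. The best exponent, and the least number of delays for which a power-law bound holds, are not determined here.

\end{document}
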